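\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lemme}{Lemma}
\newtheorem{prop}{Proposition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cale}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\wh}{\widehat}

\title[Periodic autocorrelation of random sequences]{Periodic autocorrelation of random sequences: distribution and almost sure behaviour}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $C(S_m)$ be the largest absolute value of a nontrivial periodic autocorrelation of a uniformly random binary sequence of length $m$. It is known that $C(S_m)/\sqrt{m\log m}\to\sqrt2$ in probability along the primes. For every length $m$ and every $t$ above an absolute constant, we prove that $\log P(C(S_m)\le t\sqrt m)$ equals $-m\Phi(-t)$ up to an error $O(e^{-ct^2}(1+m\Phi(-t)))$. This estimate reaches from exponentially small probabilities to the Gumbel limit law. We also show that the convergence is not almost sure. For the initial segments of one infinite random sequence, the limit points fill the interval $[\sqrt2,2]$, even along the primes. We determine them along any infinite set of lengths.
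\end{abstract}

\maketitle

\section{Introduction}

This article concerns the size of the periodic autocorrelations of a random binary sequence. Let $s_0,s_1,\dots$ be independent and uniform on $\{-1,1\}$. For an integer $m\ge2$, let $S_m=(s_0,\dots,s_{m-1})$ and put, with indices in $\Z_m=\Z/m\Z$,
\[
C_u(S_m)=\sum_{i\in\Z_m}s_is_{i+u},\qquad C(S_m)=\max_{u\ne0}|C_u(S_m)|.
\]
We write $\cale$ for the expectation, and $\Phi$ and $\varphi$ for the standard normal distribution function and density. The positive constants $K$ and $c$ may change from line to line.

Rodier, Caullery and F\'erard \cite{RCF} proved that $C(S_m)/\sqrt{m\log m}$ and its expectation tend to $\sqrt2$ along the primes, the former in probability. They left composite lengths open. We strengthen their theorem in two directions. The first gives the distribution, for all lengths.

\begin{theo}\label{th1}
There are absolute constants $t_0,c,K>0$ such that, for every integer $m\ge2$ and every real $t\ge t_0$,
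\[
\Bigl|\log P\bigl(C(S_m)\le t\sqrt m\bigr)+m\Phi(-t)\Bigr|\le Ke^{-ct^2}\bigl(1+m\Phi(-t)\bigr).
\]
\end{theo}

The threshold $t$ may be constant or may grow with $m$ at any speed.

\begin{coro}\label{cor}
Put $\mu_m=\sqrt{2\log m}-\frac{\log(4\pi\log m)}{2\sqrt{2\log m}}$, and let $m\to\infty$ through all integers.
\begin{enumerate}
\item[a)] We have $\sup_{t\ge0}|P(C(S_m)\le t\sqrt m)-e^{-m\Phi(-t)}|=O(m^{-c})$. In particular, $\sqrt{2\log m}\,(C(S_m)/\sqrt m-\mu_m)$ converges to the Gumbel law $\exp(-e^{-z})$.
\item[b)] With $\gamma$ denoting Euler's constant,
\[
\frac{\cale\,C(S_m)}{\sqrt m}=\mu_m+\frac{\gamma+o(1)}{\sqrt{2\log m}},\qquad \operatorname{Var}C(S_m)\sim\frac{\pi^2m}{12\log m}.
\]
\item[c)] For fixed $0<\beta<2$, we have
\[
-\log P\bigl(C(S_m)\le\sqrt{\beta m\log m}\bigr)\sim \frac{m^{1-\beta/2}}{\sqrt{2\pi\beta\log m}}.
\]
\end{enumerate}
\end{coro}

The second direction is the almost sure behaviour. Here it matters that the $S_m$ are the initial segments of a single sequence.

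\begin{theo}\label{th2}
Let $\cM$ be an infinite set of integers $m\ge2$, and let
\[
\alpha=\limsup_{N\to\infty}\frac{\log\#(\cM\cap[1,N])}{\log N}.
\]
\begin{enumerate}
\item[a)] Almost surely, the set of limit points of $C(S_m)/\sqrt{m\log m}$, as $m\to\infty$ in $\cM$, is $[\sqrt2,\sqrt{2+2\alpha}]$.
\item[b)] If the upper limit defining $\alpha$ is a limit and $2\le\beta<2+2\alpha$, then almost surely
\[
\#\bigl\{m\in\cM\cap[1,N]:C(S_m)\ge\sqrt{\beta m\log m}\bigr\}=N^{1+\alpha-\beta/2+o(1)}.
\]
\end{enumerate}
\end{theo}

Thus almost sure convergence holds exactly when $\alpha=0$. For the primes $\alpha=1$, and the limit points fill $[\sqrt2,2]$. Theorem~\ref{th1} does not cover $t<t_0$, and at a fixed $t$ it gives the exponential rate only up to a factor $1+O(e^{-ct^2})$. We have not tried to optimise the constants.

Much of the earlier work, surveyed in \cite{S3}, concerns the aperiodic autocorrelations $C^{ap}_u(S_m)=\sum_{0\le i<m-u}s_is_{i+u}$. Schmidt \cite{S1} found the first order of their maximum. The closest result to Corollary~\ref{cor}\,a) that we know is the Gumbel law for that maximum, due to Kasugai \cite[Theorem 1.6]{Ka}; see also Xiao and Wu \cite{XW}. Kasugai also constructs sequences whose autocorrelations are all $O(\sqrt m)$. A limit law does not estimate the very small probabilities covered by Theorem~\ref{th1}. The main term of that theorem is the one predicted by treating the shifts as independent, as in Golay's postulate \cite{Go}.

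Almost sure convergence is known for the absolute indicator of Boolean functions \cite{CR} and for the correlation measures of Mauduit and S\'ark\"ozy \cite{S2}. It fails here because of the identity $C_u=C^{ap}_u+C^{ap}_{m-u}$. A small change of $m$ hardly changes the aperiodic autocorrelations, but it pairs them differently.

For Theorem~\ref{th2} we combine a second moment estimate with concentration, as in \cite{LS,S1,RCF}. For Theorem~\ref{th1} we create or remove large autocorrelations by a flow and compute its cost in entropy. Comparing a random transformation with a reversed one is an idea from statistical mechanics \cite{Cr}. The remaining errors are removed in stages, in the spirit of Spencer \cite{Sp}. This uses the truncation idea of Lyubarskii and Vershynin for Kashin decompositions \cite{LV}, and Krivine's device of inverting a correlation function entrywise \cite{Kr}.

The next section contains preliminary estimates and states two bounds on the distribution function. The two theorems are then deduced. The proofs of the two bounds, which are the longest part, form the Appendix.

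\section{Preliminaries}

Let $U=\{u:1\le u<m/2\}$, $n=\#U$ and $X_u=C_u(S_m)/\sqrt m$, so that $X_{-u}=X_u$. We shall use McDiarmid's inequality \cite{McD}: if changing one of $N$ independent variables changes $F$ by at most $d$, then $P(|F-\cale F|\ge z)\le2\exp(-2z^2/(Nd^2))$.

\begin{lemme}\label{single}
For $t\ge0$, the probability $P(|X_u|>t)$ is at most $2e^{-t^2/4}$ if $u\ne0$, and at most $2e^{-t^2/2+t^3/\sqrt m}$ if $u\in U$. Uniformly for $m\ge3$ and $1\le t\le2\sqrt{\log m}$,
\[
\frac1n\sum_{u\in U}P(|X_u|>t)=2\Phi(-t)\bigl(1+O(m^{-1/5})\bigr).
\]
\end{lemme}

\begin{proof}
The edges $\{i,i+u\}$ form $d=\gcd(u,m)$ cycles of length $\ell=m/d$. On each cycle, the $s_is_{i+u}$ are uniform signs subject only to having product $1$. Hence
\[
\cale e^{\lambda C_u}=(\cosh^\ell\lambda+\sinh^\ell\lambda)^d\le\exp\bigl(m\lambda^2/2+d\,|\tanh\lambda|^\ell\bigr).
\]
Chernoff's bound gives the two inequalities, since $\ell\ge2$, and $\ell\ge3$ for $u\in U$.

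If $d\le m^{1/4}$, then $C_u$ is within $d$ of a sum $\Sigma$ of $k=m-d$ independent signs. Cram\'er's theorem \cite[Chapter VIII]{Pe} gives $P(|\Sigma|>z\sqrt k)=2\Phi(-z)(1+O((1+z^3)/\sqrt k))$ for $0\le z\le k^{1/6}$. So the asymptotic formula holds for each such $u$. The other shifts number $m^{3/4+o(1)}$ at most, by the divisor bound, and each has probability $O(t\Phi(-t))$.
\end{proof}

In particular,
\begin{equation}\label{union}
P\bigl(C(S_m)>t\sqrt m\bigr)\le Kme^{-t^2/2}+2e^{-t^2/4}\qquad(0\le t\le m^{1/6}).
\end{equation}
We next consider several lengths at once.

\begin{prop}\label{window}
For every $\eta>0$ there is $c>0$ such that, for all large $N$ and every nonempty set of integers $\cW\subset[N,N+N/\log N]$,
\[
P\Bigl(\Bigl|\max_{m\in\cW}C(S_m)-\sqrt{2N\log(N\#\cW)}\Bigr|>\eta\sqrt{N\log N}\Bigr)\le N^{-c}.
\]
\end{prop}

\begin{proof}
The upper deviation follows by summing \eqref{union} over $\cW$, since $\#\cW\le N$. For the lower deviation, we may pass to a subsequence and suppose that $\#\cW=N^{\beta+o(1)}$ with $0\le\beta\le1$. Put
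\[
k=\Bigl\lfloor\frac N2-\frac{2N}{\log N}\Bigr\rfloor,\qquad I=\Bigl\{u:\Bigl|u-\frac N2\Bigr|\le\frac{2N}{\log N}\Bigr\},\qquad A_u=\sum_{0\le i<k}s_is_{i+u}.
\]
For fixed $u\ge1$, the products $s_is_{i+u}$, $i\ge0$, are independent uniform signs (see \cite{Me}). For $u\in I$ and $m\in\cW$, the difference $C_u^{ap}(S_m)-A_u$ has at most $6N/\log N$ terms. By Hoeffding's inequality, all these differences are at most $6\sqrt N$ in absolute value, except with probability $2/N$. Let $\mathcal P$ be the set of pairs $u<v$ in $I$ with $u+v\in\cW$. It therefore suffices to bound from below
\[
M=\max_{(u,v)\in\mathcal P}(A_u+A_v).
\]

Take $j\le4$ distinct shifts $u_1,\dots,u_j\in I$ and $\lambda\in\R^j$ with $\|\lambda\|=O(\sqrt{\log N/N})$. Given $S_k$, the sum $\sum_l\lambda_lA_{u_l}$ is linear in the later signs. As $\log\cosh z=z^2/2+O(z^4)$, the logarithm of its conditional exponential moment is
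\[
\frac k2\|\lambda\|^2+\sum_{l<l'}\lambda_l\lambda_{l'}C^{ap}_{|u_l-u_{l'}|}(S_k)+O(N\|\lambda\|^4).
\]
By the inequalities of Jensen and H\"older, the exponential of the middle sum has expectation between $1$ and $\exp(KN\|\lambda\|^4)$. Thus $\log\cale\exp\sum_l\lambda_lA_{u_l}=k\|\lambda\|^2/2+o(1)$. By the G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ}, the vector $(A_{u_l}/\sqrt{N\log N})_l$ satisfies a large deviation principle with speed $\log N$ and rate $\|z\|^2$, however the shifts are chosen. With $\tau=(1+\beta)/2$ and $x=\sqrt{\tau N\log N}$, we get uniformly
\[
P(A_{u_1}\ge x,\dots,A_{u_j}\ge x)=N^{-j\tau+o(1)}.
\]

Let $Z$ count the pairs of $\mathcal P$ with $A_u,A_v\ge x$. There are $N^{1+\beta+o(1)}$ pairs, and each shift belongs to at most $\#\cW$ of them. Hence
\[
\cale Z=N^{o(1)},\qquad \cale Z^2\le N^{o(1)}\bigl(1+N^{1+2\beta-3\tau}\bigr)=N^{o(1)},
\]
and $P(M\ge2x)\ge(\cale Z)^2/\cale Z^2=N^{-o(1)}$. Changing one of $s_0,\dots,s_{N-1}$ changes $M$ by at most $4$. McDiarmid's inequality first shows that $\cale M\ge2x-o(\sqrt{N\log N})$. It then shows that $M\ge2x-\frac\eta2\sqrt{N\log N}$, except with probability $2N^{-\eta^2/128}$. Since $2x\sim\sqrt{2N\log(N\#\cW)}$, we are done.
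\end{proof}

In the next two statements $t_0,c,K$ are absolute constants. We put $p=2\Phi(-t)$, and we assume that $t\ge t_0$ and $p\ge m^{-1.1}$.

\begin{prop}\label{upper}
We have $-\log P(C(S_m)\le t\sqrt m)\ge np-Kmp^{1+c}$.
\end{prop}

\begin{prop}\label{lower}
We have $-\log P(C(S_m)\le t\sqrt m)\le np+Kp^c(1+mp)$.
\end{prop}

Their proofs are given in the Appendix (section \ref{app}).

\section{Proof of theorem \ref{th1}}

If $p\ge m^{-1.1}$, the theorem follows from Propositions \ref{upper} and \ref{lower}, because $np=m\Phi(-t)+O(p)$ and $p\le e^{-t^2/2}$.

If $p<m^{-1.1}$, then $m\Phi(-t)\le p^{1/11}$. Moreover $P(C(S_m)>t\sqrt m)\le Ke^{-ct^2}$. This follows from \eqref{union} when $t\le m^{1/6}$, and from the bound $2me^{-t^2/4}$ otherwise. So both terms on the left side of the theorem are $O(e^{-ct^2})$ once $t_0$ is large. \qed

\begin{proof}[Proof of Corollary \ref{cor}]
Part c) is immediate. For $t\ge\sqrt{\log m}$, the error factor in Theorem~\ref{th1} is $O(m^{-c})$, which gives the bound in a). For smaller $t$, both distribution functions are $O(m^{-c})$ by monotonicity. Also $m\Phi(-\mu_m-z/\sqrt{2\log m})\to e^{-z}$, which gives the limit law.

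Let $V\ge0$ have distribution function $e^{-m\Phi(-t)}$ for $t\ge0$. Use a) for $t\le3\sqrt{\log m}$ and the tail bound $2me^{-t^2/4}$ beyond. The first two moments of $V$ and of $C(S_m)/\sqrt m$ then differ by $O(m^{-c/2})$. Since $\frac{d}{dt}\log\Phi(-t)\le-t$, the variables $\sqrt{2\log m}\,(V-\mu_m)$ have uniformly exponential tails. Their mean and variance thus tend to those of the Gumbel law, $\gamma$ and $\pi^2/6$.
\end{proof}

\section{Proof of theorem \ref{th2}}

a) For $\beta<2$, the probabilities in Corollary \ref{cor}\,c) are summable. For $\beta>2+2\alpha$, inequality \eqref{union} gives
\begin{equation}\label{beta}
P\bigl(C(S_m)\ge\sqrt{\beta m\log m}\bigr)\le Km^{1-\beta/2}+Km^{-\beta/4}.
\end{equation}
This is summable over $\cM$, since $\beta/2-1$ and $\beta/4$ both exceed $\alpha$. By the Borel--Cantelli lemma, all limit points lie almost surely in $[\sqrt2,\sqrt{2+2\alpha}]$. This settles the case $\alpha=0$.

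Let $\alpha>0$ and $0\le\tau\le\alpha$. The interval $[2,N']$ is covered by $O(\log^2N')$ windows $[N,N+N/\log N]$ with $N\le N'$. So there are arbitrarily large $N$ whose window contains a subset $\cW$ of $\cM$ of size $N^{\tau+o(1)}$. By Proposition \ref{window}, $\max_{m\in\cW}C(S_m)/\sqrt{m\log m}$ tends to $\sqrt{2+2\tau}$ in probability, hence almost surely along a subsequence. Thus $\sqrt{2+2\tau}$ is almost surely a limit point. Take a countable dense set of values of $\tau$, and recall that the set of limit points is closed.

b) By monotonicity, it suffices to count the lengths up to $N'=2^j$. Inequality \eqref{beta} holds for every fixed $\beta>0$. Since $\beta\le4$, the expected count is at most $N'^{\,1+\alpha-\beta/2+o(1)}$. Markov's inequality and the Borel--Cantelli lemma give the upper bound.

Conversely, some window contains $N'^{\,\alpha-o(1)}$ elements of $\cM\cap[1,N']$, and necessarily $N=N'^{\,1-o(1)}$. For small $\eta>0$, form from these elements $N^{1+\alpha-\beta/2-\eta-o(1)}$ disjoint groups of size $\lceil N^{\beta/2-1+\eta}\rceil$. By Proposition \ref{window}, each group contains a length counted in b), except with probability $N^{-c}$. More than half of the groups fail with probability at most $2N^{-c}$, which is summable in $j$. Let $\eta\to0$ along a sequence. \qed

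\section{Appendix: proofs of propositions \ref{upper} and \ref{lower}}\label{app}

\subsection{Notation and tools}

Vectors are indexed by $\Z_m$ and multiplied coordinatewise. A vector is \emph{even} if $z_{-u}=z_u$. Put
\[
\ee(j)=e^{2\pi\sqrt{-1}\,j/m},\qquad\wh z_k=\frac1{\sqrt m}\sum_j\ee(-kj)z_j,\qquad|z|_r=\Bigl(\frac1m\sum_j|z_j|^r\Bigr)^{1/r}.
\]
We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\xi\|_r=(\cale|\xi|^r)^{1/r}$ for a random variable $\xi$. For a matrix $A$ with $m$ rows, $|A|_r$ is the norm $|\cdot|_r$ of its $m$ singular values. These Schatten norms satisfy H\"older's inequality.

Let $z^\circ$ be $z$ with its coordinate $0$ replaced by zero, so that $|\wh{z^\circ}|_r\le2|\wh z|_r$. For real vectors, put
\[
[x,z]_u=\frac1{2\sqrt m}\sum_iz_i(x_{i+u}+x_{i-u}),\qquad X(x)=[x,x]^\circ .
\]
Then $\wh{[x,z]}=\operatorname{Re}(\overline{\wh x}\,\wh z)$, and the linear map $z\mapsto[x,z]$ has Schatten norm at most $|\wh x|_r$. Also $C(S_m)=\sqrt m\,|X(S_m)|_\infty$.

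Let $g,g'$ be independent standard Gaussian vectors, let $F$ be locally Lipschitz with derivative of polynomial growth, and let $\Psi$ be convex. The Maurey--Pisier inequality \cite[Theorem 2.2]{Pi} states that
\begin{equation}\label{MP}
\cale\,\Psi(F(g)-\cale F(g))\le\cale\,\Psi\bigl(\tfrac\pi2DF(g)g'\bigr).
\end{equation}
For scalar $F$, it gives $\|F-\cale F\|_r\le K_r\bigl\|\,\|\nabla F\|\,\bigr\|_r$, and subgaussian tails if $F$ is Lipschitz. We also use Rosenthal's inequality \cite{dG}: for independent centred $\xi_i$ and $r\ge2$,
\[
\Bigl\|\sum\xi_i\Bigr\|_r\le K_r\Bigl(\sum\cale|\xi_i|^2\Bigr)^{1/2}+K_r\Bigl(\sum\cale|\xi_i|^r\Bigr)^{1/r}.
\]
For a random $s\in\{-1,1\}^m$, we denote by $D(s)$ the relative entropy of its law with respect to the uniform law.

\subsection{Splitting a random vector}

Let $\cB(a,b)$ be the set of sums $z'+z''$ of real vectors with $|z'|_\infty\le a$ and $|\wh{z''}|_\infty\le b$. Let $\cN_{a,b}$ be the norm with unit ball $\cB(a,b)$, and $\cN=\cN_{1,1}$. Decompositions will be chosen measurably, for instance with $\|z''\|$ minimal.

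Let $T_a$ and $T^b$ be the nearest point projections onto $\{|z|_\infty\le a\}$ and $\{|\wh z|_\infty\le b\}$. They truncate the coordinates and the Fourier coefficients respectively. For either of them, the map $z\mapsto z-Tz$ is odd and $1$-Lipschitz. So the singular values of the derivative of $F-TF$ are at most those of $DF$. Its rank is at most the number of $u$ with $|F_u|\ge a$, respectively of $k$ with $|\wh F_k|\ge b$.

\begin{lemme}\label{split}
Let $Z=F(g)\in\R^m$ be as in \eqref{MP}, and $M=\bigl\||DF|_{10}\bigr\|_{10}$. Take either $T=T_a$ and $q=\frac1m\sum_uP(|Z_u|\ge a)$, or $T=T^b$ and $q=\frac1m\sum_kP(|\wh Z_k|\ge b)$. Then $R=Z-TZ$ satisfies $\cale\,\cN(R-\cale R)\le KMq^{1/10}$, and
\[
\cale\,\cN_{a,b}(Z-\cale Z)\le2+KMq^{1/10}/\min(a,b).
\]
\end{lemme}

\begin{proof}
Let $\Gamma$ be the supremum of $\cale\,\cN(Ag)$ over matrices with $|A|_5\le1$. It is finite for each $m$. We show that it is bounded independently of $m$.

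Suppose first that $\|A\|\le1$ and that $A$ has rank at most $\kappa m$, with $\kappa\le1$. At most $\sqrt\kappa\,m$ coordinates of $Ag$ have variance above $\sqrt\kappa$. Write $Ag=Z'+Z''$, where $Z''$ consists of those coordinates. Then $\cale|Z'_u|^2\le\sqrt\kappa$ and $\cale|\wh{Z''}_k|^2\le\sqrt\kappa$ for all $u$ and $k$.

Truncate the coordinates of $Z'$ and the Fourier coefficients of $Z''$ at level $\ell\kappa^{1/4}$. The two remainders are odd in $g$, hence centred. Their derivatives have operator norm at most $1$ and expected rank at most $4me^{-\ell^2/4}$. By \eqref{MP} and the definition of $\Gamma$,
\[
\cale\,\cN(Ag)\le2\ell\kappa^{1/4}+K\Gamma e^{-\ell^2/20}.
\]

If $|A|_5\le1$, write $A=\sum_{j\ge0}A_j$, where $A_0$ carries the singular values in $[0,1]$ and $A_j$ those in $(2^{j-1},2^j]$. The rank of $A_j$ is at most $\min(1,2^{5-5j})m$. Apply the last inequality to $2^{-j}A_j$ with $\ell=\ell_02^{j/8}$. We get
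\[
\Gamma\le K\sum_{j\ge0}\Bigl(\ell_02^{-j/8}+\Gamma\,2^je^{-\ell_0^22^{j/4}/20}\Bigr)\le K\ell_0+\Gamma/2
\]
for a large absolute $\ell_0$. Hence $\Gamma\le K$.

Now \eqref{MP} gives $\cale\,\cN(R-\cale R)\le K\cale|DR|_5$, and $|DR|_5\le(\operatorname{rank}DR/m)^{1/10}|DF|_{10}$. H\"older's inequality proves the first claim. The second follows since $\cN_{a,b}(TZ-\cale TZ)\le2$.
\end{proof}

The \emph{rounding} of $v\in[-1,1]^m$ is the vector $s\in\{-1,1\}^m$ whose coordinates are, given $v$, independent with means $v_i$.

\begin{lemme}\label{round}
Let $0<b\le\delta^{1/4}\le1$. Let $v\in[-1,1]^m$ be random with $\cale(1-|v|_2^2)\le\delta$, and let $s$ be its rounding. Then
\[
\cale\,\cN_{\delta^{1/4},b}\bigl(X(s)-X(v)\bigr)\le K+K\bigl(1+\bigl\||\wh v|_{10}\bigr\|_{10}\bigr)e^{-c/\sqrt\delta}/b .
\]
\end{lemme}

\begin{proof}
With $\xi=s-v$, we have $X(s)-X(v)=2[v,\xi]^\circ+X(\xi)$. Work conditionally on $v$. In any norm, decoupling bounds the expected norm of $X(\xi)$ by $4$ times that of $[\xi',\xi]^\circ$, where $\xi'$ is an independent copy of $\xi$. Symmetrisation, followed by comparison of signs with Gaussians, replaces $\xi$ by $\xi g$ at the cost of a constant factor (see \cite{dG}). So it suffices to treat $Z=[z,\xi g]^\circ$ with $z=v$ or $z=\xi'$.

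Given $z$ and $\xi$, this vector is Gaussian, with coordinate variances at most $4|\xi|_2^2$ and with $M\le2|\wh z|_{10}$. Put $\lambda=\max(1,|\xi|_2/\sqrt\delta)$. Apply Lemma \ref{split} with $a=\lambda\delta^{1/4}$, so that $q\le2e^{-1/(8\sqrt\delta)}$. To conclude, use $\cN_{\delta^{1/4},b}\le\lambda\cN_{a,b}$, $\cale\lambda^2\le2$ and $\|\wh{\xi'}_k\|_{10}\le K$.
\end{proof}

\subsection{Correction of an error with small Fourier coefficients}

\begin{prop}\label{correct}
Fix $\kappa\ge3$. Let $\delta$ be small enough in terms of $\kappa$, and let $\delta^\kappa\le b\le\delta^3$. Let $v\in[-1,1]^m$ be random, with rounding $s$, and suppose that
\[
\cale(1-|v|_2^2)\le\delta,\qquad\bigl\||\wh v|_{10}\bigr\|_{10}\le\delta^{-\kappa},\qquad P\bigl(X(v)\notin\cB(\tau,b)\bigr)\le\delta^{1/8}.
\]
Then, with $K$ depending only on $\kappa$,
\[
-\log P\bigl(C(S_m)\le(\tau+K\delta^{1/8})\sqrt m\bigr)\le(1+K\delta^{1/8})D(s)+Kmb^2\delta^{-4}+K\delta^{1/16}.
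\]
\end{prop}

\begin{proof}
Put $\delta_j=2^{-j}\delta$, $b_j=8^{-j}b$ and $\tau_j=\tau+2\sum_{i\le j}\delta_i^{1/8}$. Starting from $v^0=v$, we construct vectors $v^j$ with roundings $s^j$. Stage $j$ \emph{succeeds} if $X(s^j)\in\cB(\tau_j,2b_j)$.

If it succeeds, write $X(s^j)=z'+z$ with $|z'|_\infty\le\tau_j$, $z$ even, $z_0=0$ and $|\wh z|_\infty\le4b_j$. This is possible after symmetrising a decomposition and deleting its coordinate $0$. Otherwise put $z=0$. Let $\rho=\delta_{j+1}/4$ and
\[
A_{il}=\operatorname{arcsinh}\Bigl(-\frac{e(1-\rho)^2z_{l-i}}{\rho^2\sqrt m}\Bigr).
\]
The matrix $(z_{l-i}/\sqrt m)$ has norm $|\wh z|_\infty$, and the operator norm is submultiplicative for the entrywise product. The power series of $\operatorname{arcsinh}$ therefore gives $\|A\|\le Kb_j\delta_j^{-2}\le1/2$. Let $\zeta$ be centred Gaussian with covariance $I+A$, and put
\[
v^{j+1}=(1-\rho)s^j+\rho\sin\zeta .
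\]
We have $\cale\sin\zeta_i\sin\zeta_l=e^{-1}\sinh A_{il}$ for $i\ne l$. So, on success, the conditional mean of $X(v^{j+1})$ is exactly $(1-\rho)^2z'$.

We have $1-|v^{j+1}|_2^2\le\delta_{j+1}$. The Fourier coefficients of $s^j-v^j$ and of $\sin\zeta$ have bounded moments, so $\||\wh{v^j}|_{10}\|_{10}\le\delta^{-\kappa}+Kj$. Given $s^j$, each coordinate of $X(v^{j+1})$ is a $K\rho$-Lipschitz function of a standard Gaussian vector. The derivative of $X(v^{j+1})$ has Schatten norm at most $K|\wh{v^{j+1}}|_{10}$.

Apply Lemmas \ref{split} and \ref{round} with the norm of parameters $\delta_{j+1}^{1/4}$ and $\delta_{j+1}^{1/8}b_{j+1}$. The fluctuation of $X(v^{j+1})$ about its conditional mean, and the difference $X(s^{j+1})-X(v^{j+1})$, both have expected norm at most $K$. By Markov's inequality, both lie in $\cB(\delta_{j+1}^{1/8},b_{j+1})$ except with probability $K\delta_{j+1}^{1/8}$. Success then propagates to stage $j+1$. Lemma \ref{round} handles stage $0$ in the same way.

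So all stages succeed except with probability $\eta=K\delta^{1/8}$. Stop at a stage $J$ with $2b_J\sqrt m\le\delta^{1/8}$. On success, $s^J$ belongs to $\Omega=\{s:|X(s)|_\infty\le\tau+K\delta^{1/8}\}$.

If $s^j$ were uniform and $A$ were zero, $s^{j+1}$ would be uniform. The relative entropy of $N(0,I+A)$ with respect to $N(0,I)$ is at most $m\|A\|^2$. The chain rule gives $D(s^{j+1})\le D(s^j)+Kmb_j^2\delta_j^{-4}$, whence $D(s^J)\le D(s)+Kmb^2\delta^{-4}$. Finally, data processing applied to the indicator of $\Omega$ gives $D(s^J)\ge-(1-\eta)\log P(S_m\in\Omega)-2\sqrt\eta$.
\end{proof}

\subsection{The cost of moving the autocorrelations}

From now on $t\ge t_0$ and $p=2\Phi(-t)\ge m^{-1.1}$. Thus $t\le1.5\sqrt{\log m}$ and $m^{-1/2}\le p^{0.45}$. Put
\[
\eps=p^\theta,\qquad a=\eps^{1/4},
\]
where $\theta>0$ is a small absolute constant. Moment bounds are meant for every fixed order $r\ge2$, uniformly in the indices.

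We write $A\lesssim B$ for $A\le K\eps^{-K_0}B$. Here $K$ may depend on $\theta$ and $r$, but $K_0\ge1$ depends on neither. The symbol is used finitely many times, so we can fix $\theta$ with $\theta K_0\le10^{-3}$ throughout. We then take $t_0$ large. A quantity is \emph{negligible} if it is $O(p^j)$ for every fixed $j$. By H\"older's inequality,
\begin{equation}\label{holder}
P(E)\le Ktp\quad\Longrightarrow\quad\cale|\xi|\one_E\le Kp\,\eps^{-1/150}\|\xi\|_{200/\theta}.
\end{equation}

Let $f$ be odd, nondecreasing, of class $C^2$ and equal to $1$ on $[\eps,\infty)$, with $|f'|\le K/\eps$ and $|f''|\le K/\eps^2$. Put $\psi(z)=\varphi(z)^{-1}\int_z^\infty f\varphi$. This function is even, $|\psi|\le2$, $|\psi'|\le1$ and $z\psi-\psi'=f$. For a standard normal $z$, integration by parts gives
\begin{equation}\label{stein}
\cale f(z)F(z)=\cale\,\psi(z)F'(z),\qquad\nu:=\cale f'(z)\psi(z)=\cale f(z)^2\in[1-\eps,1].
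\end{equation}

Let $\Omega\subset\{-1,1\}^m$ be nonempty and $D_0=-\log P(S_m\in\Omega)$. Let $g$ be a standard Gaussian vector conditioned on $S=\operatorname{sgn}g\in\Omega$, and let $Y$ be a vector depending on $g$.

Let $y$ be a random even vector, zero outside $\pm U$. It is the displacement that we want to give to the autocorrelations. Given $g$, the $y_u$ ($u\in U$) are independent, with densities $\pi_u(\cdot\mid g)$. All densities for $y_u$ are taken with respect to the sum of Lebesgue measure and a unit mass at $0$. Put $\bar y=y-\cale y$ and
\begin{gather*}
x=f(g),\qquad w=f'(g)\psi(g),\qquad H_{ij}=\frac{\bar y_{j-i}}{2\sqrt m},\qquad h=Hx,\\
v=x+wh,\qquad G=2[x,wh]^\circ .
\end{gather*}
Then $\wh h=\wh{\bar y}\,\wh x/2$ and $X(v)=X(x)+G+X(wh)$.

Call a random vector $\Delta$ \emph{small} if $\Delta=\Delta'+\Delta''$, where $\|\Delta'_u\|_r\le K_r\sqrt\eps$ for $u\in U$ and $\frac1n\sum_U\cale\Delta''^2_u\le Kp^{1.5}$. In that case
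\begin{equation}\label{small}
\frac1n\sum_{u\in U}\cale(1+\Delta_u^2)\one_{|\Delta_u|>a}\le Kp^{1.4}.
\end{equation}
If moreover $P(y_u\ne0)\le Ktp$ and $\|\xi_u\|_r\le K_rt$, then \eqref{holder}, \eqref{small} and the Cauchy--Schwarz inequality give
\begin{equation}\label{small2}
\frac1n\sum_{u\in U}\cale|\xi_u\Delta_u|\one_{y_u\ne0}\le Kp\,\eps^{1/5}.
\end{equation}

\begin{prop}\label{transport}
Assume the following.
\begin{enumerate}
\item[(H1)] For $u\in U$: $P(y_u\ne0)\le Ktp$, $\|y_u\|_r+\|Y_u\|_r\le K_rt$, and $\cale y_u\cdot\cale Y_u=0$.
\item[(H2)] $\|\wh{\bar y}_k\|_r+\|h_i\|_r\lesssim p^{0.44}$, $\cale|\wh x|_4^4\lesssim1$ and $\cale|\wh{wh}|_4^4\lesssim p^{1.76}$.
\item[(H3)] $X(x)-Y$ and $G-y$ are small.
\end{enumerate}
Let $o=v+\eps\xi$, with $\xi$ an independent standard Gaussian vector. Then $\Delta=X(o)-Y-y$ is small.

Let $\pi'(\cdot\mid z)$, $z\in\R$, be densities of mass at most $1$, and put
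\[
\Lambda_u=\log\frac{\pi_u(y_u\mid g)}{\pi'(y_u\mid X_u(o))}+\frac{(Y_u+y_u)^2-Y_u^2}2,\qquad
\mathcal D=D_0+\sum_{u\in U}\cale\Lambda_u+Kmp\,\eps^{1/5}.
\]
Then $\mathcal D\ge0$. Moreover, let $v^*$ be a function of $(g,y)$ with $|v^*|_\infty\le1+\eps$ and $\cale|v^*-v|_2^2\lesssim p^{1.7}$. Then the rounding $s$ of $(1-\eps)v^*$ satisfies $D(s)\le\mathcal D$.
\end{prop}

\begin{proof}
The coordinates of $X(o)-X(v)=2\eps[v,\xi]^\circ+\eps^2X(\xi)$ have $L^r$ norms at most $K_r\eps$. Also $\cale|X(wh)|_2^2\le\cale|\wh{wh}|_4^4$. So $\Delta$ is small by (H2) and (H3).

Let $\beta=p^{0.42}$, and let $H'$ be built from $(T^\beta\bar y)^\circ$ as $H$ is from $\bar y$. It is symmetric, has zero diagonal, and $\|H'\|\le\beta$. By (H2), the eigenvalues of $H-H'$ have negligible moments. Hence $\cale|(H-H')x|_2^2$ is negligible, by H\"older's inequality.

For fixed $y$, consider the flow
\[
\dot g^\tau=\psi(g^\tau)\,h^\tau,\qquad h^\tau=H'x^\tau,\qquad x^\tau=f(g^\tau),\qquad g^0=g,\qquad0\le\tau\le1.
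\]
Its vector field $V$ is $C^1$ and Lipschitz. Since $H'$ has zero diagonal and $z\psi-\psi'=f$, we have $g\cdot V-\operatorname{div}V=x\cdot H'x$. By Liouville's formula, the flow multiplies densities with respect to the standard Gaussian law by
\[
\exp\int_0^1x^\tau\cdot H'x^\tau\,d\tau .
\]

Gronwall's lemma gives $|g^\tau-g|_2\le K|h^0|_2$, so $|h^\tau-h^0|_2\lesssim\beta|h^0|_2$. With $w^\tau=(f'\psi)(g^\tau)$, we also have
\[
|(w^\tau-w)h|_2\lesssim\beta|g^\tau-g|_2+|h\one_{|h|>\beta}|_2,
\]
and the last term has negligible moments. Since $\dot x^\tau=w^\tau h^\tau$, it follows that
\[
\cale|h^\tau-h|_2^2+\cale|\dot x^\tau-wh|_2^2\lesssim p^{1.72}.
\]
In particular, $\cale|x^1-v|_2^2\lesssim p^{1.72}$. Furthermore $\frac d{d\tau}\,x^\tau\cdot H'x^\tau=2h^\tau\cdot\dot x^\tau$, so
\[
\cale\int_0^1x^\tau\cdot H'x^\tau\,d\tau=\cale(x\cdot Hx+h\cdot wh)+O(mp^{1.2})=\sum_{u\in U}\cale\,\bar y_u\Bigl(X_u(x)+\frac{G_u}2\Bigr)+O(mp^{1.2}).
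\]
By (H1), (H3) and \eqref{small2}, the last sum equals $\sum_U\cale\,y_u(Y_u+y_u/2)+O(mp\,\eps^{1/5})$.

We may increase $\pi'$ so that it has mass $1$. Define a reference law for $(g^1,o,s,y)$ as follows. The vector $g^1$ is standard Gaussian, $o=f(g^1)+\eps\xi$, and $s$ is the rounding of $(1-\eps)f(g^1)$. The $y_u$ are then drawn independently with densities $\pi'(\cdot\mid X_u(o))$.

Under this law $s$ is uniform. So $D(s)$ is at most the relative entropy of the true law of $(g^1,o,s,y)$ with respect to the reference law. That entropy is at most
\[
D_0+\sum_{u\in U}\cale\log\frac{\pi_u(y_u\mid g)}{\pi'(y_u\mid X_u(o))}+\cale\int_0^1x^\tau\cdot H'x^\tau d\tau+\frac m{2\eps^2}\cale|v-x^1|_2^2+\frac m\eps\cale|v^*-x^1|_2^2 .
\]
For the last term we used that a sign of mean $\lambda$ has relative entropy at most $(\lambda-\mu)^2/(1-\mu^2)$ with respect to a sign of mean $\mu$. This proves $D(s)\le\mathcal D$. The choice $v^*=x^1$ is always allowed, so $\mathcal D\ge0$.
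\end{proof}

We record some estimates that will serve to check the hypotheses twice. Given $S$, the $|g_i|$ are independent and half-normal. The $x_i$ then have means $\nu_1S_i$, where $1-\eps\le\nu_1\le1$, and variances at most $\eps$. For $u\ne0$, split the edges $\{i,i+u\}$ into three matchings and apply Rosenthal's inequality to each. Conditionally on $S$, we get
\begin{equation}\label{noise}
\|X_u(x)-X_u(S)\|_r\le K_r\sqrt\eps+2\eps|X_u(S)|,\qquad\|\wh x_k\|_r\le K_r+|\wh S_k|.
\end{equation}

For a vector $B$, put $W(B)=m^{-1/2}\sum_lB_l\bar y_l$. Then, for $u\ne0$,
\begin{equation}\label{forms}
\wh{\bar y}_k=W(\ee(-k\,\cdot)),\quad h_i=\tfrac12W(x_{i+\cdot}),\quad\wh{wh}_k=W(A^k),\quad G_u-\nu^2\bar y_u=W(B^u).
\end{equation}
Here $A^k_0=B^u_0=0$ and, for $l\ne0$,
\begin{align*}
A^k_l&=\frac1{2\sqrt m}\sum_i\ee(-ki)w_ix_{i+l},\\
B^u_l&=\frac1{2\sqrt m}\sum_iw_i(x_{i+u}+x_{i-u})x_{i+l}-\frac{\nu^2\sqrt m}2(\one_{l=u}+\one_{l=-u}).
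\end{align*}
The subtracted term cancels the conditional mean of the terms $w_ix_{i+l}^2$. Changing one $|g_j|$ changes $A^k_l$ and $B^u_l$ by $\lesssim m^{-1/2}$. So McDiarmid's inequality gives, conditionally on $S$,
\begin{equation}\label{AB}
\|A^k_l\|_r\lesssim1+|\wh S_k|,\qquad\|B^u_l\|_r\lesssim1+|X_{l-u}(S)|+|X_{l+u}(S)|,
\end{equation}
where $X_0=0$.

\subsection{Proof of proposition \ref{upper}}

Let $\Omega=\{s:|X(s)|_\infty\le t\}$, which we may assume nonempty, and let $Y=X(S)$. We create new large autocorrelations at random shifts.

Put $t_1=t+\sqrt a$ and $p_1=2\Phi(-t_1)$. Given $g$, let $y_u=0$ with probability $1-p_1$. On the remaining event, let $Y_u+y_u$ have density
\[
\varphi(z)(1+Y_u/z)\,\one_{|z|>t_1}.
\]
This density has mass $p_1$. Since $(1+Y_u/z)(z-Y_u)$ is odd in $z$, we have $\cale(y_u\mid g)=0$. Also $\cale(|y_u|^r\mid g)\le K_rt^rp$, so (H1) holds.

Conditionally on $g$, Rosenthal's inequality gives
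\[
\|W(B)\|_r\le K_rt\bigl(\sqrt p+m^{-1/2}(mp)^{1/r}\bigr)|B|_r\lesssim p^{0.45}|B|_r.
\]
On $\Omega$ we have $|X(S)|_\infty\le t$ and $|\wh S|_4^4=1+|X(S)|_2^2\le1+t^2$. So (H2) and (H3) follow from \eqref{noise}, \eqref{forms} and \eqref{AB}.

Put $t_2=t+\sqrt a/2$. If $|z|\le t_2$, let $\pi''(\cdot\mid z)$ be the unit mass at $0$. Otherwise let it be the Lebesgue density
\[
\varphi(z-y)\Bigl(1+\frac{z-y}z\Bigr)\one_{|z-y|\le t_2},
\]
which is nonnegative and has mass at most $1$. Let $\pi'$ be the sum of $(1-2p^2)\pi''$, a mass $p^2$ at $0$, and the Lebesgue density $p^2\varphi(z-y)$.

Recall that $X_u(o)-y_u=Y_u+\Delta_u$. There are three cases.
\begin{itemize}
\item If $|\Delta_u|\le a$ and $y_u=0$, then $\Lambda_u\le-p_1+3p^2$.
\item If $|\Delta_u|\le a$ and $y_u\ne0$, put $z=Y_u+y_u$. Then $|z+Y_u|\ge\sqrt a$, and
\[
\Lambda_u\le Y_u\Delta_u+\frac{\Delta_u^2}2+\log\frac{(z+Y_u)(z+\Delta_u)}{(z+Y_u+2\Delta_u)z}+3p^2\le Kt\sqrt a .
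\]
\item If $|\Delta_u|>a$, the two components of mass $p^2$ give $\Lambda_u\le K(t^2+\Delta_u^2)$.
\end{itemize}
By \eqref{small} and $p_1=p(1+O(t\sqrt a))$, we obtain $\sum_U\cale\Lambda_u\le-np+Kmp^{1+c}$. The inequality $\mathcal D\ge0$ now gives $D_0\ge np-Kmp^{1+c}$. \qed

\subsection{Proof of proposition \ref{lower}}

Now $\Omega$ is the whole cube, so $D_0=0$, and we remove the large autocorrelations. The right sides of \eqref{AB} have bounded moments, so $\|A^k_l\|_r+\|B^u_l\|_r\lesssim1$ unconditionally.

\medskip\noindent\emph{Step 1: the displacement.}
Put $L=1/\eps$ and
\[
R=[x,x]-T^{L^2}[x,x],\qquad Y=X(x)-(R-\cale R)^\circ .
\]
The Fourier transform of $T^{L^2}[x,x]$ is $\min(|\wh x|^2,L^2)$. Hence $Y$ is a centred function of $g$ with Lipschitz constant $\lesssim1$. We have $\|\nabla R_u\|\lesssim|\wh x\one_{|\wh x|\ge L}|_2$, and each $\wh x_k$ is subgaussian with an absolute constant. So $\|X_u(x)-Y_u\|_r$ is negligible by \eqref{MP}.

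With \eqref{noise}, this shows that $P(|Y_u-X_u(S)|>a)$ is negligible and that $\|Y_u\|_r\le K_r$. Lemma \ref{single} then gives
\begin{equation}\label{tails}
P(|Y_u|\ge t-a)\le Ktp\quad(u\in U),\qquad\frac1n\sum_{u\in U}P(t<|Y_u|<t+2a)\le Ktap .
\end{equation}

For $t_1\in[t,t+a]$, put $\chi(z)=\min(1,(|z|-t_1)_+/a)$. The average over $t_1$ of $-\one_{|z|>t_1}\log\chi(z)$ is at most $\one_{t<|z|<t+2a}$. So we can fix $t_1$ such that
\begin{equation}\label{chi}
-\frac1n\sum_{u\in U}\cale\,\one_{|Y_u|>t_1}\log\chi(Y_u)\le Ktap .
\end{equation}

Let the $\zeta_u$ be independent standard normal variables conditioned on $[-t,t]$, independent of $g$. We realise them as increasing functions of further standard normal variables, and these functions are $1$-Lipschitz. Define
\[
y_u=\chi(Y_u)(\zeta_u-Y_u)\qquad(u\in U).
\]
Then $|Y_u+y_u|\le t+2a$ for $u\in U$, and (H1) holds. As a function of all the Gaussian variables, $y$ has Lipschitz constant $\lesssim1$. The rows of its derivative vanish outside $J=\{l\in\pm U:|Y_l|\ge t\}$. Under $g\mapsto-g$, the vectors $Y,y,w$ are unchanged, while $x,h,v$ change sign.

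\medskip\noindent\emph{Step 2: moments.}
Let $\sigma=\#J/m$. We have $\sqrt\sigma\le a^{-1}|(|Y|-t+a)_+\one_{\pm U}|_2$. This upper bound and $|\bar y|_2$ both have Lipschitz constant $\lesssim m^{-1/2}$. By \eqref{holder} and \eqref{tails}, both have mean square $\lesssim p$. So \eqref{MP} gives
\[
\|\sqrt\sigma\|_r+\bigl\||\bar y|_2\bigr\|_r\lesssim p^{0.45}.
\]

Consider the gradients of the four quantities in \eqref{forms}. The part of $\nabla W(B)$ that comes from $y$ has norm $\lesssim|B\one_J|_2\le\sigma^{0.495}|B|_{200}$. In all four cases this is $\lesssim p^{0.44}$ in $L^r$. There is no other part for $\wh{\bar y}_k$, and the other part for $h_i$ has norm $\lesssim|\bar y|_2$. Both variables are centred, so \eqref{MP} bounds their $L^r$ norms by $\lesssim p^{0.44}$.

The variables $\wh{wh}_k$ and $G_u$ have the form $m^{-1/2}\sum_iz_i(Hx)_i$, where $z_i=\ee(-ki)w_i$ or $z_i=w_i(x_{i+u}+x_{i-u})$. At fixed $y$, the gradient has norm $\lesssim|h|_2+|Hz|_2$. The mean $\cale z$ is $\nu\ee(-k\,\cdot)$ in the first case and $0$ in the second. Hence
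\[
|Hz|_2\le|\wh{\bar y}_k|+|\wh{\bar y}|_4\,|\wh{z-\cale z}|_4,
\]
and the last factor has $L^r$ norm $\lesssim1$ by McDiarmid's inequality. Since $\wh{wh}_k$ is centred, we obtain
\begin{equation}\label{mom}
\|\wh{\bar y}_k\|_r+\|h_i\|_r+\|\wh{wh}_k\|_r+\|G_u-\nu^2\bar y_u-\cale G_u\|_r\lesssim p^{0.44}.
\end{equation}
In particular, (H2) holds.

\medskip\noindent\emph{Step 3: the mean of $G$.}
We claim that
\begin{equation}\label{mean}
|\wh{\cale G}|_\infty\lesssim p .
\end{equation}
It suffices to bound $\cale\,\overline{\wh x_k}\,W(A^k)$. By \eqref{stein}, this equals
\[
\cale\,\partial W(A^k)=\frac1{\sqrt m}\sum_l\cale\bigl(\bar y_l\,\partial A^k_l+A^k_l\,\partial y_l\bigr),\qquad\partial=\frac1{\sqrt m}\sum_j\ee(kj)\psi(g_j)\frac{\partial}{\partial g_j}.
\]
For $l\ne0$, with $w'_i=(f'\psi)'(g_i)$,
\[
\partial A^k_l=\frac1{2m}\sum_i\bigl(\psi(g_i)w'_ix_{i+l}+\ee(kl)w_iw_{i+l}\bigr),\qquad
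\partial X_l(x)=\frac1m\sum_j\ee(kj)w_j(x_{j+l}+x_{j-l}).
\]
Both deviate from their means by $\lesssim m^{-1/2}$ in $L^r$, by McDiarmid's inequality, and the second is centred. By \eqref{holder},
\[
|\cale\,\bar y_l\,\partial A^k_l|=|\cale\,y_l(\partial A^k_l-\cale\,\partial A^k_l)|\lesssim pm^{-1/2}.
\]
Next, $|\partial y_l|\lesssim\one_{l\in J}(|\partial X_l(x)|+|\partial R_l|)$, and \eqref{holder} also gives $\cale\,\one_{l\in J}|A^k_l\,\partial X_l(x)|\lesssim pm^{-1/2}$. The terms containing $\partial R$ contribute $\lesssim\cale\,|A^k|_2\|\partial R\|$ in total. Since $\partial\wh x_l=m^{-1/2}\wh w_{l-k}$,
\[
\|\partial R\|\le2|\wh x_k|\one_{|\wh x_k|\ge L}+2|\wh x\one_{|\wh x|\ge L}|_4\,|\wh{w-\nu}|_4,
\]
which has negligible moments. Summing over $l$ proves \eqref{mean}.

Now write
\[
G-y=(G-\nu^2\bar y-\cale G)+\cale G-(1-\nu^2)y-\nu^2\cale y .
\]
By \eqref{mom}, \eqref{mean} and $|\cale y|_\infty\lesssim p$, this vector is small. So (H3) holds.

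\medskip\noindent\emph{Step 4: the entropy.}
Let $\pi'(\cdot\mid z)$ have mass $1-2\Phi(a-t)-p^2$ at $0$, and Lebesgue density
\[
\varphi(z-y)\bigl(\one_{|z-y|>t-a}+p^2\bigr).
\]
If $|Y_u|\le t_1$, then $y_u=0$ and $\Lambda_u\le p(1+Kta)$. Otherwise $\pi_u(y_u\mid g)=\varphi(\zeta_u)/((1-p)\chi(Y_u))$, and
\[
\Lambda_u\le\frac{(Y_u+y_u)^2-\zeta_u^2}2-\log\chi(Y_u)+2p+Y_u\Delta_u+\frac{\Delta_u^2}2+Kt^2\one_{|\Delta_u|>a}.
\]
The first term vanishes if $\chi(Y_u)=1$. If not, it is at most $Kt^2$, and $t<|Y_u|<t+2a$. Using \eqref{small}, \eqref{small2}, \eqref{tails} and \eqref{chi}, we get
\begin{equation}\label{cost}
\mathcal D\le np+Kmp\,\eps^{1/5}.
\end{equation}

\medskip\noindent\emph{Step 5: the autocorrelations of $v$.}
The maps $x,w,Y,y$ have Lipschitz constants $\lesssim1$. The coordinates of $\wh x,\wh{\bar y},h,\wh{wh}$ have $L^r$ norms $\lesssim1$. Apply the product rule and H\"older's inequality for Schatten norms, successively to $h$, $wh$, $v$, $G$, $X(x)$, $X(wh)$ and $[v,v]$. Each of these maps satisfies $\||DF|_r\|_r\lesssim1$, so Lemma \ref{split} applies to them with $M\lesssim1$.

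With $Z=X(x)-\nu^2Y+G-\nu^2\bar y$, we have $\cale Z=\cale G$ and
\[
X(v)=\nu^2(Y+y)-\nu^2\cale y+Z+X(wh).
\]
By Step 1 and \eqref{mom}, $\|Z_u-\cale Z_u\|_r\le K_r\eps$. So Lemma \ref{split} gives $\cale\,\cN_{\sqrt\eps,p}(Z-\cale Z)\le K$.

The Fourier coefficients of $X(wh)$ have $L^r$ norms $\lesssim p^{0.88}$. So those of its mean are $\lesssim p^{0.88}$, and the Fourier case of Lemma \ref{split} gives $\cale\,\cN_{\sqrt\eps,p^{0.85}}(X(wh)-\cale X(wh))\le K$.

For even $m$, Lemma \ref{single} and Step 1 give $P(|Y_{m/2}|>t)\le Ka$. Combining these facts with \eqref{mean} and Markov's inequality, we find
\begin{equation}\label{inB}
P\bigl(X(v)\notin\cB(t+Ka,p^{0.84})\bigr)\le Ka .
\end{equation}

\medskip\noindent\emph{Step 6: return to binary sequences.}
The probabilities $P(|v_i|\ge1+\eps/2)$ and $P(|\wh v_k|\ge L)$ are negligible. The vector
\[
d=T_{1+\eps/2}v-T^Lv=(v-T^Lv)-(v-T_{1+\eps/2}v)
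\]
is a difference of two remainders that are odd in $g$. By Lemma \ref{split}, $\cale\,\cN(d)$ is negligible. So, outside an event of negligible probability, $d=d'+d''$ with $|d'|_\infty\le p^2$ and $|\wh{d''}|_\infty\le p^2$. Put
\[
v^*=T_{1+\eps/2}v-d'=T^Lv+d'',
\]
and put $v^*=x$ on the exceptional event. Then $|v^*|_\infty\le1+\eps$, $\cale|v^*-v|_2^2\le Kp^4$ and $\||\wh{v^*}|_{10}\|_{10}\le KL$.

Outside the exceptional event, the Fourier coefficients of $[v^*,v^*]-[T^Lv,T^Lv]$ are at most $3Lp^2$ in absolute value. The vector
\[
R'=[v,v]-[T^Lv,T^Lv]=[v,v]-T^{L^2}[v,v]
\]
has Fourier coefficients $(|\wh v_k|^2-L^2)_+$, whose means are negligible. By Lemma \ref{split}, $\cale\,\cN(R'-\cale R')$ is negligible too. Hence \eqref{inB} holds for $v'=(1-\eps)v^*$, with $p^{0.8}$ in place of $p^{0.84}$. Also
\[
\cale(1-|v'|_2^2)\le1-\nu+2\cale|v'-x|_2\le K\eps .
\]

By Proposition \ref{transport} and \eqref{cost}, the rounding $s$ of $v'$ satisfies $D(s)\le np+Kmp\,\eps^{1/5}$. Apply Proposition \ref{correct} to $v'$, with $\delta=\sqrt\eps$, $b=p^{0.8}$, $\kappa=2/\theta$ and $\tau=t+Ka$. We obtain
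\[
-\log P\bigl(C(S_m)\le(t+K\eps^{1/16})\sqrt m\bigr)\le np+Kp^c(1+mp).
\]
Finally, given a threshold $t'$ as in Proposition \ref{lower}, choose $t<t'$ by continuity so that $t+K\eps^{1/16}=t'$. Then $p\ge2\Phi(-t')\ge m^{-1.1}$ and $p=2\Phi(-t')(1+O(t\eps^{1/16}))$. This proves the proposition, after increasing $t_0$ by $1$. \qed

\end{document}
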